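# PRIMAL RESOURCE-DIRECTIVE COORDINATION OF MANY SUBSYSTEMS IN FEW ROUNDS

Claude

*Autonomous unpublished manuscript*

A concave program with $k$ subsystems and $m$ coupling constraints can be coordinated by repeatedly dividing the resources among the subsystems, each of which reports an optimal value and one multiplier vector. Geoffrion found the locally best reallocation and left the rate of convergence open. Suppose that the optimal responses have known bounds, and that an allocation with relative interior margin $\rho$ is given. We construct a deterministic procedure whose error, relative to the sum of the bounds, is at most $\varepsilon$ after $O(m^2\log^2(m/\rho\varepsilon))$ rounds, whatever the value of $k$. The cutting-plane bounds previously available grow linearly with $k$. No differentiability is needed, and every trial allocation satisfies the coupling constraints. If the feasible ranges of the subsystems are known and multipliers exist on them, every trial is feasible, and the interior margin can be dispensed with by putting $km$ in place of $1/\rho$. We also prove that deterministic resource direction can require $\Omega((m/\log m)^{3/2})$ rounds on problems that price direction solves in $O(m\log m)$. Only rounds are counted, not the coordinator's arithmetic.

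---

THE PROBLEM considered here is that of GEOFFRION [5]:

$$\text{maximize}_x\ \sum_{i=1}^k f_i(x_i)\quad\text{subject to}\quad x_i\in X_i\ \ (i=1,\dots,k),\qquad \sum_{i=1}^k g_i(x_i)\geqq b. \tag{1}$$

The sets $X_i$ are convex, the functions $f_i$ and the $m$ components of each $g_i$ are concave, and the index $i$ labels a *subsystem*. The other terms of the title describe what is asked of a method for (1).

A method is *resource-directive* if a coordinator chooses $m$-vectors $y_1,\dots,y_k$ and has subsystem $i$ solve

$$\text{maximize}_{x_i\in X_i}\ f_i(x_i)\quad\text{subject to}\quad g_i(x_i)\geqq y_i. \tag{2}$$

The coordinator learns the optimal value $v_i(y_i)$ and one optimal multiplier vector. The $k$ subproblems can be solved simultaneously, and one such exchange is called a *round*.

The method is *primal* if its trial allocations respect the coupling constraints, so that solutions of (2) fit together into a feasible solution of (1). This is a principal attraction of resource direction, but it restricts what the coordinator can learn. One subsystem can be observed with plentiful resources only while others go short. It is therefore not evident that many subsystems can be explored at the same time.

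By *few* rounds we mean a number polynomial in $m$ and polylogarithmic in the other parameters. The case of interest has *many* subsystems, $k$ being much larger than $m$. We show that few rounds suffice when the optimal responses are bounded and a mild regularity condition holds.

## 1. PLAN, EARLIER WORK, NOTATION

SECTION 2 STATES the main theorem. The principal result of [5] is its Theorem 7, which yields a linear program for the reallocation with the greatest initial rate of improvement. It assumes differentiable data and a constraint qualification, and it uses gradients internal to the subsystems. It does not bound the improvement obtained from a step, and steepest ascent on a nondifferentiable function can converge to a nonoptimal point [18]. SILVERMAN [15] studied a related direction-finding procedure, and HOGAN [7] extended the derivative formulas and obtained a convergent algorithm. Our theorem finds a nearly best reallocation of any prescribed size, local or global, from the replies to (2) alone, and it bounds the number of rounds. It thereby addresses the first theoretical question in Section 6.2 of [5].

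The later results with which ours should be compared are as follows.

- Subgradient and level methods [9, 13] have dimension-free bounds, but these are polynomial in $1/\varepsilon$.
- Feasible distributed methods such as that of WU, MAGNÚSSON, AND JOHANSSON [19] assume smooth data.
- Cutting-plane methods [13, 16, 17], applied in the space of allocations, take $O(km\log(1/\varepsilon))$ rounds.
- DONG, JIANG, LEE, PADMANABHAN, AND YE [3] need only $O(km\log(km/\varepsilon))$ subproblem solutions in all, apart from a conditioning term. This is the closest work we know. Its bound on rounds is still linear in $k$. We improve the number of rounds, though not the total number of subproblem solutions.
- A bound of the same order as ours results from nesting one cutting-plane method per subsystem inside a search for prices (see [4] on nested schemes). That scheme is not primal, because its trial allocations ignore the coupling constraints.

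Section 3 contains the main new argument, which shows that all subsystems can be explored together without leaving a prescribed convex set of allocations. As in [3], each subsystem has its own outer approximation. The geometric tool is a conic, first-order variant of the inscribed-ellipsoid estimate of TARASOV, KHACHIYAN, AND ERLIKH [16], proved through JOHN's optimality condition [8].

Section 4 completes the proof. It adapts familiar devices: centers of gravity [6, 13] and the recovery of a solution by averaging [2, 12].

Section 5 proves the lower bound. It borrows the chain of hidden directions of NEMIROVSKI [11] and the idea of a concealing "wall" from BUBECK, JIANG, LEE, LI, AND SIDFORD [1]. Section 6 compares prices with resources and lists open questions.

The superscript $T$ denotes transposition, and $\|\cdot\|$ is the Euclidean norm. Sums and differences of sets are taken elementwise.

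## 2. THE RESOURCE-ALLOCATION PROBLEM (*P*) AND THE MAIN THEOREM

LET THE coordinator confine $y_i$ to a known compact convex set $Z_i\subset R^m$, and put

$$Q=\Big\{y: y_i\in Z_i\text{ for all } i,\ \ \sum_i y_i=b\Big\}.$$

The problem to be solved is

$$\text{maximize}_{y\in Q}\ \ V(y)=\sum_i v_i(y_i), \tag{P}$$

and its supremal value is denoted by $V^*$. Let $Y_i$ be the set of points of $Z_i$ at which (2) is feasible. This set is convex, and $v_i$ is concave on it and $-\infty$ on the rest of $Z_i$. Since $v_i$ is nonincreasing, nothing is lost by writing the coupling constraints as equations. Thus (P) is equivalent to (1) when the $Z_i$ are wide enough to contain an optimal allocation [5, Theorems 1 and 2]. Our procedure uses only the concavity of the $v_i$.

The sets $Y_i$ need not be known. Given $\bar y_i\in Z_i$, subsystem $i$ makes a reply of one of two types.

(a) It reports a finite value $v_i(\bar y_i)$ and a vector $p$ such that $v_i(y_i)\le v_i(\bar y_i)+p^T(y_i-\bar y_i)$ on $Y_i$.

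(b) It reports a vector $\nu$ such that $\nu^T(y_i-\bar y_i)\ge0$ on $Y_i$, with $\nu^Ty_i$ not constant on $Z_i$.

The negative of any optimal multiplier vector of (2) serves as $p$. We assume that the coordinator knows $\hat y\in Q$, $\rho\in(0,\frac12]$, and positive numbers $M_i$ satisfying the following conditions.

B1: $\hat y_i+\rho(Z_i-Z_i)\subset Y_i$ for every $i$.

B2: $|v_i(y_i)-v_i(\hat y_i)|\le M_i$ on $Y_i$ for every $i$.

Under these conditions a reply always exists: type (a) in the relative interior of $Y_i$, and type (b) elsewhere. Subsystems for which $Z_i$ is a point may be deleted. Put $M=\sum_iM_i$, $d_i=\dim Z_i$, and $d=\max_i d_i\le m$.

**THEOREM 1.** *Assume* B1 *and* B2, *and let $0<\varepsilon\le\frac12$. The deterministic procedure of Section 4 finds $y\in Q$ with $V(y)\ge V^*-\varepsilon M$ in*

$$O\Big(m\,d\,\log\frac1{\rho\varepsilon}\,\log\frac d{\rho\varepsilon}\Big)$$

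*rounds, the implied constant being absolute. Every trial allocation lies in $Q$. In particular, if $Y_i=Z_i$ for all $i$, every trial allocation is feasible.*

The margin $\rho$ may itself be small when $k$ is large. If the feasible ranges are known, it can always be made at least $1/km$.

**COROLLARY 1.** *Let $k\ge2$ and $Q\neq\emptyset$. Suppose that $Y_i=Z_i$, that all replies are of type* (a), *and that $v_i$ varies by at most a known $M_i$ on $Z_i$. Then, without* B1, *error $\varepsilon M$ is attained in $O(m^2\log^2(km/\varepsilon))$ rounds, all of them feasible.*

*Proof.* Replace each $Z_i$ by the projection of $Q$ on the $i$th factor. This leaves $Q$ unchanged. Let $\hat y$ be the centroid of $Q$, and let $N=\dim Q\le km-1$. Minkowski's inclusion $-(Q-\hat y)\subset N(Q-\hat y)$, for which see [14], gives $Q-Q\subset km\,(Q-\hat y)$. Projecting this inclusion gives B1 with $\rho=1/km$. ∎

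The direction-finding problem of [5] is a limiting case.

**COROLLARY 2.** *Let $\sum_iy_i^0=b$ and $\theta>0$. Suppose that $v_i$ is finite on the cube $y_i^0+[-\theta,\theta]^m$, with known Lipschitz constant $L_i>0$ in the maximum norm. Put*

$$\Delta(\theta)=\max\Big\{\frac{V(y^0+\theta z)-V(y^0)}{\theta}:\ \sum_iz_i=0,\ \ -1\le z_{ij}\le1\Big\}.$$

*Then $O(m^2\log^2(m/\varepsilon))$ feasible rounds yield a $z$ whose quotient is at least $\Delta(\theta)-\varepsilon\sum_iL_i$. This number depends on neither $k$ nor $\theta$.*

*Proof.* Apply Theorem 1 to the cubes, with $\hat y=y^0$, $\rho=\frac12$, and $M_i=\theta L_i$. ∎

By concavity, each quotient increases to the directional derivative as $\theta\downarrow0$. Interchanging two suprema shows that $\Delta(\theta)$ increases to the best initial rate of improvement, which is the quantity computed in [5]. Corollary 2 is approximate, whereas that computation is exact. On the other hand, it needs neither differentiable data nor a description of $X_i$, and its guarantee holds for a whole step.

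## 3. THE CAPPED TANGENTIAL APPROACH

ONE ROUND at $\hat y$ supplies the values $v_i(\hat y_i)$, since B1 rules out replies of type (b) there. We may therefore normalize so that $\hat y=0$, $b=0$, and $v_i(0)=0$.

Fix $\lambda\in R^m$ and put $h_i(y_i)=v_i(y_i)-\lambda^Ty_i$. The vector $\lambda$ is used only in the coordinator's accounts and is never sent to the subsystems. Note that $\sum_ih_i=V$ on $Q$. Let $\mu_i>0$ be a known bound for $|h_i|$ on $Y_i$, and put $\mu=\sum_i\mu_i$.

Let $A_i$ be the set of points, including $0$, at which subsystem $i$ has so far made a reply of type (a). Its *record* is

$$\pi_i=\max_{y_i\in A_i}h_i(y_i)\in[0,\mu_i].$$

Different subsystems may set their records in different rounds. The aim of this section is to bring $\sum_i\pi_i$ most of the way up to $V^*$, using only allocations in $Q$. We do so by maximizing a tangential approximation in which the payoff of each subsystem is capped. The cap is higher at points that lie deep inside the approximation.

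### 3.1 A Measure of Depth

Let $C=\{\xi\in R^n:c_j^T\xi\ge0,\ j=1,\dots,J\}$, where the $c_j$ are nonzero and span $R^n$. For $\xi\in C$ define

$$G(\xi)=\max\{(\det B)^{1/n}:\ B\text{ symmetric positive semidefinite},\ \ \|Bc_j\|\le c_j^T\xi\text{ for all }j\}. \tag{3}$$

Thus $G(\xi)^n$ is the volume of the largest ellipsoid in $C$ centered at $\xi$, divided by the volume of the unit ball. The constraints in (3) are closed and jointly convex, they bound $B$, and $(\det B)^{1/n}$ is concave. Hence $G$ is concave, upper semicontinuous, and homogeneous of degree one. For $\xi,\xi'\in C$ the limit

$$G'(\xi;\xi')=\lim_{t\downarrow0}\,[G(\xi+t\xi')-G(\xi)]/t$$

exists in $[0,\infty]$, and it is at least $G(\xi')$. A cut at $\xi$ improves this inequality by a fixed factor, for all $\xi'$ at once.

**THEOREM 2.** *Let $0\ne\xi\in C$, and let $c_0\ne0$ satisfy $c_0^T\xi\le0$. Form $C^+$ and $G^+$ by appending $c_0$ to the $c_j$. Then*

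$$G'(\xi;\xi')\ge\Big(1+\frac1{12n}\Big)G^+(\xi')\quad\text{for all }\xi'\in C^+.$$

*Proof.* We may assume $G^+(\xi')>0$, so that $C$ contains a ball of some radius $\varrho>0$ about $\xi'$.

Suppose first that $G(\xi)=0$. The difference quotient is then $G(\xi'+\xi/t)$. The cone contains an ellipsoid centered at $\xi'+\xi/t$ with semiaxes $\|\xi\|/t,\varrho,\dots,\varrho$. Hence the quotient tends to infinity.

Now let $G(\xi)>0$. We may assume that $G'(\xi;\xi')$ is finite. A linear change of coordinates multiplies both sides of the assertion by the same factor, so we may take the identity $I$ to be optimal in (3) at $\xi$. Scale all the $c_j$, including $c_0$, to unit length. Scale $\xi'$ so that $G^+(\xi')=1$, and let $B$ attain this value. Below, $j$ ranges over the indices $j\ge1$ with $c_j^T\xi=1$.

Let $S$ be a symmetric matrix with $c_j^TSc_j\le c_j^T\xi'$ for these $j$. For any $\tau>0$ and all small $t>0$, the matrix $I+t(S-\tau I)$ is feasible in (3) at $\xi+t\xi'$. It follows that $nG'(\xi;\xi')\ge\operatorname{tr}S$. Maximizing $\operatorname{tr}S$ is therefore a bounded linear program, and $S=0$ is feasible in it. Duality gives numbers $w_j\ge0$ with

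$$\sum_jw_jc_jc_j^T=I,\qquad nG'(\xi;\xi')\ge\sum_jw_jc_j^T\xi'.$$

Put $\sigma_j=c_j^T\xi'-c_j^TBc_j\ge0$ and $\sigma=\sum_jw_j\sigma_j$, and let $\beta$ be the Frobenius norm of $B-I$. Then

$$nG'(\xi;\xi')\ge\operatorname{tr}B+\sigma. \tag{4}$$

With $\alpha_j=c_j^T(B-I)c_j$, we also have

$$\xi'-\xi=\sum_jw_jc_j(c_j^T\xi'-1)=\sum_jw_j\alpha_jc_j+\sum_jw_j\sigma_jc_j.$$

By the Cauchy–Schwarz inequality, the first sum on the right has squared norm at most $\sum_jw_j\alpha_j^2\le\sum_jw_j\|(B-I)c_j\|^2=\beta^2$. Thus $\|\xi'-\xi\|\le\beta+\sigma$. The new constraint gives $c_0^T(\xi'-\xi)\ge\|Bc_0\|\ge1-\beta$. Consequently

$$2\beta+\sigma\ge1. \tag{5}$$

The eigenvalues $\zeta_l$ of $B-I$ satisfy $\sum_l\ln(1+\zeta_l)=0$ and $|\zeta_l|\le\beta$. Hence

$$\operatorname{tr}B-n=\sum_l[\zeta_l-\ln(1+\zeta_l)]\ge\frac{\beta^2}{2(1+\beta)}.$$

The last expression equals $1/12$ at $\beta=\frac12$, and its derivative lies between $0$ and $\frac12$. With (5) this gives $\operatorname{tr}B+\sigma\ge n+1/12$. The assertion now follows from (4). ∎

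### 3.2 The Procedure

By John's theorem for symmetric bodies [8], the span of $Z_i$ has linear coordinates in which $Z_i-Z_i$ lies in the unit ball and contains the concentric ball of radius $1/\sqrt d$. Using these coordinates for $y_i$, associate with an allocation $y_i$ and a payoff $s_i$ the vector

$$\xi_i=(y_i,\ s_i/2\mu_i,\ 1)\in R^{d_i+2}.$$

Affine inequalities in $(y_i,s_i)$ are homogeneous linear inequalities in $\xi_i$.

The coordinator keeps a cone $C_i$, with depth function $G_i$. Initially $C_i$ requires that each of the first $d_i+1$ coordinates be at most the last in absolute value. A reply at $\bar y_i$ contributes, according to its type, the inequality

$$s_i\le h_i(\bar y_i)+(p-\lambda)^T(y_i-\bar y_i)\qquad\text{or}\qquad\nu^T(y_i-\bar y_i)\ge0. \tag{6}$$

Fix $\eta\in(0,\frac12]$, and let $\pi_i^0$ be the records on entry. Define the *aspiration level* of subsystem $i$ from its current record by

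$$a_i=\pi_i+\tfrac1{16}(\pi_i-\pi_i^0)+\eta\mu_i. \tag{7}$$

Given weights $r_i>0$, the master problem is

$$\text{maximize}_{y,s}\ \sum_i\min\{s_i,\ a_i+r_iG_i(\xi_i)\}\quad\text{subject to}\quad y\in Q,\quad\xi_i\in C_i\text{ for all }i. \tag{8}$$

This is a concave program, made explicit by (3). Its feasible set is compact and contains $(0,0)$, so it has an optimal solution. Put

$$n=d+2,\qquad\ell=\ln\frac{8\sqrt d}{\eta^2\rho}.$$

**CAPPED TANGENTIAL APPROACH**

*Step 1.* Initialize the cones, and put $r_i=\eta\mu_i$.

*Step 2.* Solve (8), and send the resulting allocation $\bar y$ to the subsystems.

*Step 3.* Call the round a *success* for $i$ if its reply is of type (a) and $h_i(\bar y_i)>a_i$. For every $i$ without a success, multiply $r_i$ by $1+1/(12n)$. For every $i$, append (6) to $C_i$ and update $A_i$, $\pi_i$, and $a_i$.

*Step 4.* Stop if $\lceil16n\ell\rceil$ rounds have been made. Otherwise return to Step 2.

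**THEOREM 3.** *Under* B1, *with $|h_i|\le\mu_i$ on $Y_i$, the records on termination satisfy*

$$V^*\le\sum_i\pi_i+\frac1{16}\sum_i(\pi_i-\pi_i^0)+5\eta\mu. \tag{9}$$

*Proof.* Let $W$ be the optimal value of (8). We show that $W-\sum_ia_i$ starts small and never increases, and that $W$ ends nearly as large as $V^*$.

(i) *The initial value.* Let $e_*$ be the last coordinate vector and $e_l$ any other. For the initial cone, (3) requires $\|B(e_*\pm e_l)\|\le1\pm\xi_{il}$. By the triangle inequality, every column of $B$ has norm at most one. Hadamard's inequality gives $G_i(\xi_i)\le1$. So initially $W-\sum_ia_i\le\eta\mu$.

(ii) *The effect of one round.* Let $\varphi_i$ be the $i$th term in (8), and mark updated objects with a plus sign. Let $(\xi_i)$ be the optimal solution used in Step 2, with payoffs $s_i$. Let $(\xi_i')$, with payoffs $s_i'$, be any feasible solution of the updated problem. It is also feasible in the old one. Define

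$$\psi_i=\lim_{t\downarrow0}\frac{\varphi_i((1-t)\xi_i+t\xi_i')-(1-t)\varphi_i(\xi_i)}t.$$

By concavity this limit exists, possibly as $+\infty$, and $\psi_i\ge\varphi_i(\xi_i')$. The optimality of $(\xi_i)$ gives $\sum_i\psi_i\le W$. We claim that

$$\varphi_i^+(\xi_i')\le\psi_i+(a_i^+-a_i). \tag{10}$$

Note that $a_i^+\ge a_i$. There are three cases.

If the round is a success for $i$, then $r_i$ is unchanged and $G_i^+\le G_i$. Hence $\varphi_i^+(\xi_i')\le\varphi_i(\xi_i')+a_i^+-a_i$, which gives (10).

Suppose there is no success, the reply is of type (a), and $s_i<h_i(\bar y_i)$. Then $s_i<a_i$, so the cap is inactive near $\xi_i$. Hence $\psi_i=s_i'\ge\varphi_i^+(\xi_i')$.

In the remaining case, $\xi_i$ violates the new inequality (6) or satisfies it with equality, so Theorem 2 applies. A difference of two minima is at least the smaller of the corresponding differences. Using this fact and the homogeneity of $G_i$, we get

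$$\psi_i\ge\min\{s_i',\ a_i+r_iG_i'(\xi_i;\xi_i')\}\ge\min\{s_i',\ a_i+r_i^+G_i^+(\xi_i')\}.$$

Again (10) follows.

Summing (10) and maximizing over $(\xi_i')$ gives $W^+-\sum_ia_i^+\le W-\sum_ia_i$. With (i), we have throughout the procedure

$$W\le\sum_ia_i+\eta\mu. \tag{11}$$

(iii) *The final weights.* By (7), a success replaces the gain $\pi_i-\pi_i^0$ by more than $\frac{17}{16}(\pi_i-\pi_i^0)+\eta\mu_i$. The gain never decreases and never exceeds $\mu_i$. Each subsystem therefore has at most $1+17\ln(1/\eta)\le3n\ell$ successes, and its weight is raised at least $13n\ell$ times. Since $\ln(1+1/(12n))\ge1/(13n)$, on termination

$$r_i\ge\eta\mu_ie^\ell=\frac{8\sqrt d\,\mu_i}{\eta\rho}\quad\text{for every }i. \tag{12}$$

(iv) *The final value.* Take any $y^*\in Q$ with $V(y^*)$ finite, and put

$$(y_i^\circ,s_i^\circ)=(1-\eta)\,\big(y_i^*,h_i(y_i^*)\big)+\eta\,\big(0,-\tfrac32\mu_i\big).$$

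Then $y^\circ\in Q$ and $h_i(y_i^*)-\frac52\eta\mu_i\le s_i^\circ\le\mu_i$.

All inequalities defining $C_i$ hold on the convex set $K_i=\{(y_i,s_i):y_i\in Y_i,\ -2\mu_i\le s_i\le h_i(y_i)\}$. Use the coordinates $u=(y_i,s_i/2\mu_i)$. By B1, $K_i$ contains the ball of radius $\rho/(2\sqrt d)$ about $(0,-\frac34)$. By convexity it contains the ball of radius $\varrho=\eta\rho/(2\sqrt d)$ about $u^\circ=(y_i^\circ,s_i^\circ/2\mu_i)$.

Let $c^Tu+c_*\ge0$ be one of the defining inequalities, with slack $\sigma$ at $u^\circ$. Then $\|c\|\le\sigma/\varrho$. Since $\|u^\circ\|\le\sqrt2$, we also have $|c_*|\le\sigma+\sqrt2\|c\|$. Hence $\|(c,c_*)\|\le4\sigma/\varrho$. The matrix $(\varrho/4)I$ is therefore feasible in (3), and

$$G_i(\xi_i^\circ)\ge\frac{\eta\rho}{8\sqrt d}.$$

By (12), the final cap at $\xi_i^\circ$ is at least $\mu_i\ge s_i^\circ$. The final value of (8) thus satisfies $W\ge\sum_is_i^\circ\ge V(y^*)-\frac52\eta\mu$. Combining this with (7) and (11), and taking the supremum over $y^*$, proves (9). ∎

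The number $k$ is absent because of step (iii). Every subsystem advances in every round, either by raising its record or by raising its weight. This is so even when its allocation produces no useful cut, since its cap is then inactive and can be lifted at no cost.

## 4. THE RECORD APPROACH TO (*P*)

IT REMAINS to choose the vectors $\lambda$ and to turn the records into a single allocation. We may assume that the $Z_i$ span $R^m$, since otherwise we can work in their span. Define

$$\omega_i(\lambda)=\max_{z\in Z_i-Z_i}\lambda^Tz,\qquad\Lambda=\Big\{\lambda:\sum_i\omega_i(\lambda)\le\frac{2M}\rho\Big\},\qquad R=\frac{3M}\rho,\qquad\delta=\frac{\varepsilon M}2.$$

The set $\Lambda$ is a symmetric convex body. For $\lambda\in\Lambda$ we may take $\mu_i=M_i+\omega_i(\lambda)$ in Section 3, and then $\mu\le R$. The sum of the records, as a function of $\lambda$, is

$$D(\lambda)=\sum_i\max_{y_i\in A_i}\,[v_i(y_i)-\lambda^Ty_i].$$

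This function is convex and known to the coordinator. It lies between $0$ and $R$ on $\Lambda$, and it can only rise as replies accumulate.

**RECORD APPROACH**

*Step 1.* Put $A_i=\{0\}$ and $U=R$.

*Step 2.* Put $H=U-D$. If $H\le\delta$ on $\Lambda$, stop and construct an allocation as in Theorem 5.

*Step 3.* Let $\bar\lambda$ be the barycenter of the density on $\Lambda$ proportional to $\max\{H,0\}^m$. Run the procedure of Section 3 with $\lambda=\bar\lambda$ and $\eta=\varepsilon\rho/30$.

*Step 4.* Let $D_0$ and $D_1$ be the values of $D(\bar\lambda)$ before and after this run. Replace $U$ by $\min\{U,\ D_1+\frac1{16}(D_1-D_0)\}$, and return to Step 2.

Since $5\eta R=\delta$, Theorem 3 shows that at all times

$$U\ge0\qquad\text{and}\qquad V^*\le U+\delta. \tag{13}$$

### 4.1 The Number of Runs

We use Grünbaum's inequality [6] in its form for log-concave densities [10]: a closed half-space containing the barycenter carries at least the fraction $1/e$ of the mass.

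**THEOREM 4.** *Step 3 is executed at most $1+18m\ln(24/\rho\varepsilon)$ times.*

*Proof.* Put $\Psi=\int_\Lambda\max\{H,0\}^m\,d\lambda$. The integrand is log-concave, and initially $\Psi=R^m\operatorname{vol}\Lambda$.

Consider one execution. Let $\Omega=\{\lambda\in\Lambda:H(\lambda)>0\}$ and $\bar H=H(\bar\lambda)>0$. By concavity, $H\ge\bar H/2$ on $\frac12(\bar\lambda+\Omega)$. Hence

$$\Psi\ge(\bar H/4)^m\operatorname{vol}\Omega. \tag{14}$$

The updated function $H^+$ is nowhere larger than $H$, and

$$H^+(\bar\lambda)\le\min\{\bar H-(D_1-D_0),\ \tfrac1{16}(D_1-D_0)\}\le\bar H/16.$$

Being concave, $H^+$ is at most $\bar H/16$ on some closed half-space containing $\bar\lambda$. That half-space contributed at least $\Psi/e$ to the old integral. By (14) it contributes at most $4^{-m}\Psi$ to the new one. Therefore

$$\Psi^+\le(1-1/e+1/4)\,\Psi\le0.89\,\Psi.$$

Suppose now that the test in Step 2 fails, so that $H(\lambda_0)>\delta$ for some $\lambda_0\in\Lambda$. Put $\theta=\delta/4R=\rho\varepsilon/24$. Since $H\ge-R$ on $\Lambda$, we have $H\ge(1-\theta)\delta-\theta R\ge\theta R$ on the set $(1-\theta)\lambda_0+\theta\Lambda$. Thus $\Psi\ge\theta^{2m}R^m\operatorname{vol}\Lambda$. The test can therefore fail after $j$ executions only if $0.89^j\ge\theta^{2m}$, which implies $j\le18m\ln(1/\theta)$. ∎

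### 4.2 Recovering an Allocation

**THEOREM 5.** *Without further rounds, the coordinator can construct $y\in Q$ with $V(y)\ge\min_\Lambda D$.*

*Proof.* Write $D_*=\min_\Lambda D$, and note that $D_*\le D(0)\le M$. The minimax theorem gives convex weights on each $A_i$ with the following property. If $\bar y_i$ is the weighted mean of the points and $\bar v_i$ the weighted mean of their values, then

$$D_*=\sum_i\bar v_i-\max_{\lambda\in\Lambda}\lambda^T\sum_i\bar y_i.$$

Denote the last maximum by $2M\beta$, where $\beta\ge0$. The set $\Lambda$ is $2M/\rho$ times the polar of $\sum_i(Z_i-Z_i)$. Hence $\sum_i\bar y_i=\beta\rho\sum_iz_i$ for some $z_i\in Z_i-Z_i$. Put

$$y_i=\frac{\bar y_i+\beta(-\rho z_i)}{1+\beta}.$$

These vectors sum to zero, and $y_i\in Y_i$ by B1. Concavity and B2 give

$$V(y)\ge\frac{\sum_i\bar v_i-\beta M}{1+\beta}=\frac{D_*+\beta M}{1+\beta}\ge D_*.\qquad∎$$

*Proof of Theorem 1.* On termination, $\min_\Lambda D\ge U-\delta\ge V^*-\varepsilon M$ by (13). Theorem 5 supplies the required allocation. Each trial allocation is either $\hat y$ or part of a solution of (8), so it lies in $Q$. By Theorem 4, the number of rounds is at most

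$$1+\Big(1+18m\ln\frac{24}{\rho\varepsilon}\Big)\Big\lceil16(d+2)\ln\frac{7200\sqrt d}{\varepsilon^2\rho^3}\Big\rceil.\qquad∎$$

## 5. A LOWER BOUND FOR (*P*)

WITH TWO subsystems, (P) has at most $m$ free variables, and $O(m\log(1/\varepsilon))$ rounds suffice. One might hope for the same bound with any number of subsystems. For deterministic procedures this is impossible, even if primal feasibility is given up.

**THEOREM 6.** *Let $m$ be sufficiently large, and put $q=\lfloor\sqrt{m/(600\ln m)}\rfloor$. There are data $Z_i$, $b$, $\hat y$, $M_i$ for $q+1$ subsystems, with $\rho=\frac14$, for which the following holds. Every deterministic procedure that solves* (P) *with $\varepsilon=1/m$ for all concave $v_i$ satisfying* B1 *and* B2 *needs at least $q^3$ rounds in the worst case. This remains true if $Y_i=Z_i$, the $v_i$ are piecewise linear, and only the final allocation is required to lie in $Q$.*

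The construction forces the coordinator to deal with $q$ subsystems one after another, spending $q^2$ rounds on each.

*Proof.* (i) *The data.* Split $R^m$ into orthogonal subspaces $E$ and $F$, each of dimension at least $(m-1)/2$. Let $b=u_0$ be a unit vector in $E$. Number the subsystems $0,\dots,q$. Let $Z_0$ be the ball of radius $q$ about the origin in $F$, with $v_0=0$ and $\hat y_0=0$. For $i\ge1$, let $Z_i$ be the ball of radius $2$ about the origin in $R^m$, with $\hat y_i=u_0/q$. Take all $M_i=9q$. For $i\ge1$ we shall construct

$$v_i(y_i)=-\max_{1\le t\le q^3}(p_i^t)^Ty_i,\qquad\|p_i^t\|\le3q. \tag{15}$$

Then B1 and B2 hold, and $\varepsilon M=9q(q+1)/m<\frac12$.

Suppose that a procedure always stops in fewer than $q^3$ rounds. We let it repeat its final allocation as a trial until round $q^3$. On histories that fit no instance, fix its behavior arbitrarily.

(ii) *The replies.* Divide the rounds into $q$ *epochs* of $q^2$ rounds each. At the end of epoch $j<q$, a unit vector $u_j\in E$ orthogonal to $u_0,\dots,u_{j-1}$ will be chosen. Put $u_q=0$. During epoch $j$, let $E_j$ be the orthogonal complement of $u_0,\dots,u_{j-1}$ in $E$, and put

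$$\lambda_j=u_0+\dots+u_{j-1},\qquad\kappa=\frac1{4q},\qquad\theta_{ij}=\kappa(q-j)+\kappa q\,[j<i].$$

Here a bracketed condition equals $1$ if it holds and $0$ otherwise. Note that $0\le\theta_{ij}\le\frac12$. Let $S_{ij}=E_j+F$ if $j<i$, and $S_{ij}=E_j$ otherwise. These subspaces decrease as $j$ increases.

Let $y^t$ be the trial in round $t$, which belongs to epoch $j$. Let $w_i^t$ be the unit vector along the projection of $y_i^t$ on $S_{ij}$, or zero if that projection vanishes. Choose a unit vector $e^t\in F$ orthogonal to $y_j^t$, and also to $y_j^\tau$ and $e^\tau$ for all earlier rounds $\tau$ of the same epoch. For $i\ge1$ put

$$p_i^t=\lambda_j+\theta_{ij}w_i^t-[i=j]\,q\,e^t.$$

This vector has norm at most $\sqrt q+\frac12+q\le3q$. Subsystem $i$ replies as though the maximum in (15) extended only over the rounds up to $t$, using the first maximizing index for its linear support. Finally, let $z_i$ be $1/q$ times the sum of the $e^t$ over epoch $i$. It is a unit vector.

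(iii) *The choice of vectors.* We claim that the choices can be made so that, for each $i\ge1$ and each round $t$ of each epoch $j$,

$$\begin{aligned}&|u_l^Tw_i^t|\le\kappa\quad\text{for all }l\ge j;\\&|z_i^Tw_i^t|\le\kappa\ \text{ and }\ |(e^\tau)^Tw_i^t|\le\kappa\ \text{ for all }\tau\text{ in epoch }i,\quad\text{if }j<i.\end{aligned}\tag{16}$$

Each vector is chosen from a subspace of dimension at least $(m-1)/2-2q^2\ge m/4$. Choose it as a normalized sum, with independent random signs, of an orthonormal basis of that subspace.

Let $X$ be the inner product of such a vector with a previously determined vector of norm at most one. Conditionally on the past, $\mathbb E\exp(\alpha X)\le\exp(2\alpha^2/m)$ for all real $\alpha$. Successive conditioning gives the same bound for $X=z_i^Tw_i^t$ when $j<i$. Each inequality in (16) therefore fails with probability at most $2\exp(-m\kappa^2/8)\le2m^{-4}$. There are at most $3q^6\le m^3$ inequalities, so some outcome satisfies them all. Fix such an outcome.

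(iv) *Consistency.* Let $t<\tau$ be rounds in epochs $j\le j'$. Let $N$ be the norm of the projection of $y_i^t$ on $S_{ij}$. By construction,

$$(p_i^t)^Ty_i^t=\lambda_j^Ty_i^t+\theta_{ij}N. \tag{17}$$

The vectors $u_j,\dots,u_{j'-1}$ and $w_i^\tau$ lie in $S_{ij}$. If $j<i=j'$, then $e^\tau$ lies there too. If $j=i=j'$, then $e^\tau$ is orthogonal to $y_i^t$. Hence (16) gives

$$(p_i^\tau)^Ty_i^t\le\lambda_j^Ty_i^t+\big(\kappa(j'-j)+\kappa q\,[j<i=j']+\theta_{ij'}\big)N\le\lambda_j^Ty_i^t+\theta_{ij}N.$$

So no later term of (15) changes the value at an earlier trial. All the replies are valid for the final functions.

(v) *The error.* If $y^t\in Q$, then (17) and the orthogonality of $E$ and $F$ give

$$V(y^t)\le-\lambda_j^T(u_0-y_0^t)=-1.$$

This applies in particular to the final allocation.

Now put $y_i^*=u_{i-1}-u_i+z_i$ for $i\ge1$, and $y_0^*=-\sum_iz_i$. Then $y^*\in Q$. For $i\ge1$ we have $\lambda_j^Ty_i^*=[i=j]$, and $q\,(e^t)^Ty_i^*=1$ for $t$ in epoch $i$. Therefore

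$$(p_i^t)^Ty_i^*=\theta_{ij}(w_i^t)^Ty_i^*\le\tfrac32\kappa,$$

because each of $u_{i-1}$, $u_i$, and $z_i$ is either orthogonal to $S_{ij}$ or covered by (16). It follows that $V^*\ge-\frac32\kappa q=-\frac38$. The error of the procedure is at least $\frac58>\varepsilon M$, a contradiction. ∎

The functions (15) can be made nonincreasing, as those arising from (2) are, by subtracting $3q$ times the sum of the components of $y_i$ from every $v_i$. This changes $V$ on $Q$ only by a constant. The $M_i$ grow, and $\varepsilon$ must shrink, by a factor polynomial in $m$.

## 6. DISCUSSION

### 6.1 Comparison with Price Direction

In a price-directive round, each subsystem reports a maximizer of $v_i(y_i)-\bar\lambda^Ty_i$ together with its value. One such round makes $D(\bar\lambda)\ge V^*$, so it can replace the whole run in Step 3 of the record approach. Theorems 4 and 5 then give the familiar bound of $O(m\log(1/\rho\varepsilon))$ rounds. On the problems of Theorem 6 this is $O(m\log m)$, while deterministic resource direction needs $\Omega((m/\log m)^{3/2})$. The two modes of coordination are developed in close analogy in [5], but their worst-case costs differ by a power of $m$.

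### 6.2 Open Questions

Suppose that $1/\rho$ and $1/\varepsilon$ are polynomial in $m$ and that $k$ is unrestricted. Theorems 1 and 6 then place the deterministic number of rounds between $m^{3/2}$ and $m^2$, up to logarithmic factors. We have not determined the exponent. Nor do we know whether randomization helps, or whether the second factor of $\log(1/\varepsilon)$ can be removed, as it can for the smooth, strongly convex inner problems of [4].

We have also assumed exact replies, exact solutions of (8), and exact barycenters. A practical version would need an analysis of approximate computations and a rule for dropping old constraints.
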